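# Flipping clusters one block at a time: a short proof that Gibbs-weak recovery requires percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two communities on a signed weighted graph, with a Ground-Truth drawn from the Gibbs distribution. The main theorem of [1] bounds the recoverable fraction of vertices by the percolation probability of any cluster dynamics preserving this distribution. Its proof separates giant clusters from negligible ones and applies a weighted law of large numbers.

We give a proof that needs neither step. Flipping the clusters in a few blocks leads from a configuration to its opposite. The correlation with any estimator changes sign along the way, so it must come close to zero unless some cluster is large. A union bound concludes.

The argument also proves more: a *single* cluster must be as large as the recoverable fraction. This bound is attained on examples where the original one is trivial.

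**Keywords:** community detection, Gibbs distribution, Swendsen–Wang dynamics, weak recovery, percolation.

## 1 Introduction

Percolation is a natural obstruction to community detection, since groups of vertices that can be relabelled independently cannot be aligned by any algorithm. Sankararaman & Baccelli [2] made this precise on Euclidean random graphs. The paper [1] extends their result to arbitrary signed weighted graphs and arbitrary cluster dynamics.

**Problem setting.** Let $\varepsilon^{\max}$ be the best correlation with a Gibbs sample that an algorithm can guarantee with high probability. Let $\theta^{\max}$ be the asymptotic proportion of vertices in giant clusters. We look for the simplest proof of [1, Theorem 4.3], namely
$$\varepsilon^{\max}\le\theta^{\max}.$$

**Contributions.**

(i) *Proof.* We derive the theorem from a sign change and a union bound (Prop. 3.1). We use no limit theorem, no moment estimate and no splitting into small and giant clusters.

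(ii) *Bound.* The same proof replaces the total size of the giant clusters by the size of the largest one (Theorem 4.3). The gain can be an arbitrarily large factor (§4.2).

**Paper organization.** §2 fixes the definitions and reviews earlier work. §3 contains the argument, and §4 deduces the theorem. §5 compares the two proofs. The Appendix checks that the edge and triangle dynamics of [1] satisfy the hypothesis of the theorem, so that no result of [1] is assumed.

## 2 Preliminaries

### 2.1 Model definition

A weighted graph $\Lambda=(V,E,W)$ has a finite non-empty vertex set and non-zero real edge weights. A configuration $\sigma\in\Sigma=\{-1,+1\}^V$ *satisfies* the edge $e=\{x,y\}$ if $W_e\sigma_x\sigma_y>0$. The energy and the Gibbs distribution are
$$U(\sigma)=\sum_{e\text{ not satisfied by }\sigma}|W_e|,\qquad \mu(\sigma)=\frac1Z e^{-U(\sigma)}.$$

### 2.2 Gibbs-weak recovery

An algorithm returns a possibly random configuration $\tau$ computed from $\Lambda$. The Ground-Truth $\sigma^\star\sim\mu$ is independent of $\tau$. The *overlap* $\tau\cap\sigma$ is the proportion of vertices on which $\tau$ agrees with $\sigma$ or with $-\sigma$, whichever is larger. Equivalently,
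$$\tau\cap\sigma=\tfrac12+\tfrac12|m_\tau(\sigma)|,\qquad\text{where } m_\tau(\sigma)=\frac1{|V|}\sum_{x\in V}\tau_x\sigma_x .$$

Asymptotic statements refer to a sequence $\{\Lambda^{(n)}\}$ with $|V^{(n)}|\to\infty$. We omit the index $n$.

**Definition 2.1** (Gibbs-weak recovery [1]). *A number $\varepsilon\in[0,1]$ is* achievable *if some algorithm satisfies*
$$\lim_{n\to\infty}\mathbb P\big[\tau\cap\sigma^\star\ge\tfrac12+\tfrac12\varepsilon\big]=1 .$$
*Let $\varepsilon^{\max}$ be the supremum of the achievable numbers. The system is* Gibbs-weakly recoverable *if $\varepsilon^{\max}>0$.*

### 2.3 Cluster dynamics

**Definition 2.2** (Cluster dynamics). *A* cluster dynamics *is a random transition $\sigma\to\sigma'$ that has $\mu$ as a stationary distribution and consists of two steps.*

1. *Draw a set $\kappa\subseteq E$ of frozen edges, from a law that may depend on $\sigma$. The connected components of $(V,\kappa)$ are the* clusters*, and $\mathcal C(\kappa)$ denotes their set.*
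2. *Toss an independent fair coin for each cluster, and flip the spins of the clusters that get heads.*

Nothing else is assumed about the freezing mechanism. The Swendsen–Wang dynamics [3] and the triangle dynamics of [1] are examples (see the Appendix).

We use the coupling of [1]. From now on, $\kappa$ and $\sigma'$ result from one step started at $\sigma^\star$, run independently of $\tau$. Thus $\sigma'\sim\mu$ is independent of $\tau$, that is,
$$(\tau,\sigma')\ \text{ has the same law as }\ (\tau,\sigma^\star). \tag{2.1}$$

### 2.4 Earlier work

The theorem and the coupling are due to [1], which builds on [2]. We know of no other proof in this generality.

Abbe & Boix [4] and Polyanskiy & Wu [5] bound the information between spins by connection probabilities. Their bounds average over the observations of a planted model, whereas here the weights are fixed and arbitrary. Gandolfi, Newman & Stein [6] relate magnetization and overlap to signed clusters in infinite volume, assuming at most one infinite cluster.

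The pattern of our proof is borrowed from overlap-gap arguments in random optimization [7, 8]. There, one follows a path of identically distributed instances, takes a union bound, and observes that small steps cannot cross a gap. Our contribution is to build such a path from cluster flips, between a configuration and its opposite. Once the clusters are fixed, the resulting estimate is an elementary lower bound of reverse Littlewood–Offord type (see [9] for that subject). We claim no novelty for it as a statement about signed sums.

## 3 Proposed method

An algorithm succeeds at level $\varepsilon$ when its correlation with the Ground-Truth avoids the interval $(-\varepsilon,\varepsilon)$. To jump over this interval, one must flip at least $\varepsilon|V|$ spins at once. The relevant quantity is therefore the relative size of the largest cluster,
$$L(\kappa)=\max_{C\in\mathcal C(\kappa)}\frac{|C|}{|V|}.$$

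**Proposition 3.1** (Without a large cluster, every algorithm often fails). *For every weighted graph, cluster dynamics, algorithm and $\varepsilon\in(0,1]$,*
$$\mathbb P\big[\tau\cap\sigma^\star<\tfrac12+\tfrac12\varepsilon\big]\ \ge\ \frac\varepsilon2\;\mathbb P\big[L(\kappa)<\varepsilon\big]. \tag{3.1}$$

*Proof.* Condition on a value of $(\tau,\sigma^\star,\kappa)$ with $L(\kappa)<\varepsilon$. Only the coins remain random.

*Merge.* Starting from the clusters, merge two blocks whenever their union has fewer than $\varepsilon|V|$ vertices. This ends with a partition $A_1,\dots,A_r$ of $V$ into blocks of size less than $\varepsilon|V|$, so $r\ge2$. Any two blocks together have at least $\varepsilon|V|$ vertices, and an average pair has $2|V|/r$. Hence $r\le2/\varepsilon$.

*Flip.* Let $\sigma^j$ be $\sigma'$ with the blocks $A_1,\dots,A_j$ flipped, so that $\sigma^0=\sigma'$ and $\sigma^r=-\sigma'$. The numbers $m_j=m_\tau(\sigma^j)$ go from $m_0$ to $m_r=-m_0$ in steps of size less than $2\varepsilon$. They cannot jump over $(-\varepsilon,\varepsilon)$, so $|m_j|<\varepsilon$ for some $j$. Since $|m_0|=|m_r|$, we may take $j\in\{1,\dots,r\}$.

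*Count.* Flipping a fixed set of clusters only reverses some fair coins, so each $\sigma^j$ has the same conditional law as $\sigma'$. The $r$ events $\{|m_j|<\varepsilon\}$ are therefore equally likely, and one of them always occurs. Consequently,
$$\mathbb P\big[\,|m_\tau(\sigma')|<\varepsilon\ \big|\ \tau,\sigma^\star,\kappa\big]\ \ge\ \frac1r\ \ge\ \frac\varepsilon2 .$$
Integrating over $\{L(\kappa)<\varepsilon\}$ and using (2.1) gives (3.1). ∎

## 4 Results

### 4.1 Necessary condition for Gibbs-weak recovery

**Definition 4.1** (Percolation [1]). *For $\delta>0$ and $\theta\in[0,1]$, set*
$$\theta^\delta(\kappa)=\frac1{|V|}\sum_{C\in\mathcal C(\kappa)}|C|\,\mathbf 1_{|C|\ge\delta|V|},\qquad \eta(\theta)=\lim_{\delta\to0^+}\limsup_{n\to\infty}\mathbb P\big[\theta^\delta(\kappa)\ge\theta\big].$$
*The* percolation probability *is $\theta^{\max}=\inf\{\theta\in[0,1]:\eta(\theta)=0\}$, with $\inf\emptyset=1$.*

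We also introduce the relative size that the largest cluster reaches with high probability:
$$\ell^{\max}=\sup\Big\{\ell\in[0,1]:\ \lim_{n\to\infty}\mathbb P[L(\kappa)\ge\ell]=1\Big\}.$$

**Proposition 4.2** (Recovery requires percolation). *If $\theta^{\max}=0$ for some cluster dynamics, then Gibbs-weak recovery is impossible.*

*Proof.* This is the case $\theta^{\max}=0$ of Theorem 4.3. ∎

**Theorem 4.3** (Upper bounds on $\varepsilon^{\max}$). *For every sequence of weighted graphs and every cluster dynamics on them,*
$$\varepsilon^{\max}\le\ell^{\max}\le\theta^{\max}.$$

*Proof.* If $\varepsilon>0$ is achievable, the left side of (3.1) tends to $0$ for some algorithm. Hence $\mathbb P[L(\kappa)\ge\varepsilon]\to1$, which proves the first inequality.

For the second, let $\ell>0$ satisfy $\mathbb P[L(\kappa)\ge\ell]\to1$. When $L(\kappa)\ge\ell$, the largest cluster alone gives $\theta^\delta(\kappa)\ge\ell$ for all $\delta\le\ell$. Thus $\eta=1$ on $[0,\ell]$, and $\theta^{\max}\ge\ell$. ∎

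**Remark on random graphs.** Suppose that $\Lambda$ is random and that $\mu$ is the conditional law of the Ground-Truth given $\Lambda$. The constant in (3.1) does not depend on the graph, so the inequality can be averaged over $\Lambda$. Theorem 4.3 then holds with all probabilities averaged. This is the form needed for the Euclidean model and the triangular grid in [1, §4.2].

### 4.2 Largest cluster versus all giant clusters

Fix $k\ge2$. Let $\Lambda^{(n)}$ consist of $k$ disjoint paths with $2n$ vertices each, and give every edge the weight $n$. Use the Swendsen–Wang dynamics, which freezes each satisfied edge with probability $1-e^{-n}$.

Since the graph is a forest, each edge is satisfied by $\sigma^\star$ with probability $1/(1+e^{-n})$. It is therefore frozen with probability at least $1-2e^{-n}$. With high probability, the clusters are the $k$ paths and $\sigma^\star$ is constant on each. So $\theta^{\max}=1$ and $\ell^{\max}=1/k$.

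Let $\tau$ be constant on the first path and alternate along the others. Then $|m_\tau(\sigma^\star)|=1/k$ with high probability. Together with Theorem 4.3, this gives
$$\varepsilon^{\max}=\ell^{\max}=\frac1k,\qquad\text{whereas}\qquad\theta^{\max}=1 .$$

## 5 Conclusion and discussion

We have reduced the percolation bound of [1] to the fact that a sequence with small steps cannot change sign without approaching zero.

For comparison, here is the most economical form we know of the original argument, with Chebyshev's inequality in place of the law of large numbers. Clusters of size at least $\delta|V|$ contribute at most $\theta^\delta(\kappa)$ to $|m_\tau(\sigma')|$. The others contribute a centred sum of variance at most $\delta$. Hence, for $t>0$,
$$\mathbb P\big[|m_\tau(\sigma^\star)|\ge\theta+t\big]\le\mathbb P\big[\theta^\delta(\kappa)\ge\theta\big]+\delta/t^2 .$$
One then lets $n\to\infty$, $\delta\to0$, $t\to0$ and $\theta\downarrow\theta^{\max}$. Our proof removes the splitting, the variance estimate and the three auxiliary limits. It works directly at the level $\varepsilon$ under test.

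The concentration argument has a by-product that is not part of the theorem: above $\theta^{\max}$, the success probability tends to $0$. Definition 2.1 only requires showing that it does not tend to $1$, and aiming at exactly this is what makes our proof both simpler and sharper. Indeed, the by-product is false with $\ell^{\max}$ in place of $\theta^{\max}$. In §4.2, a constant guess has overlap $1$ with probability tending to $2^{1-k}$.

**Future directions.** Our argument uses that, with two communities, the correlation is a single real number. With three or more, the best matching of labels can change while the overlap stays above its trivial value. A direct extension would need a higher-dimensional substitute for the sign change.

## 6 Appendix

This appendix is not used in the proof of Theorem 4.3. It shows that the concrete dynamics of [1] fall under Definition 2.2. The argument is that of Edwards & Sokal [10].

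### 6.1 Bond dynamics preserve the Gibbs distribution

Write $U=\sum_{b\in B}U_b$, where each *bond* $b$ carries a set of edges. Bonds may share edges. Given $\sigma$, each bond independently freezes a subset $\omega_b$ of its edges with probability $\mathbb P_b^\sigma[\omega_b]$, and $\kappa=\bigcup_b\omega_b$. Put
$$g_b(\sigma,\omega_b)=e^{-U_b(\sigma)}\,\mathbb P_b^\sigma[\omega_b].$$

**Proposition 6.1** (Stationarity). *Suppose that $g_b(\sigma,\omega_b)$ is unchanged whenever $\sigma$ is flipped on a connected component of $(V,\omega_b)$. Then freezing $\kappa$ and flipping its clusters with fair coins preserves $\mu$.*

*Proof.* If $\sigma\sim\mu$, the pair $(\sigma,(\omega_b)_b)$ has probability $Z^{-1}\prod_b g_b(\sigma,\omega_b)$. For each $b$, a cluster of $\kappa$ is a union of components of $(V,\omega_b)$. So, given $(\omega_b)_b$, flipping any fixed set of clusters is a bijection of $\Sigma$ that preserves the conditional law of $\sigma$. Average over the coins and over $(\omega_b)_b$. ∎

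The cluster-balance equation of [1, Def. 6.1] says that $g_b(\cdot,\omega_b)$ is constant on its support. It gives our hypothesis when cluster flips preserve that support, a property that [1] uses implicitly.

### 6.2 Edges and triangles

In [1], the weight of each edge is shared among bonds, and $U_b$ is the total weight that $b$ assigns to its unsatisfied edges. In each case below, we find
$$g_b(\sigma,\omega)=c(\omega)\,\mathbf 1\{\sigma\text{ satisfies every edge of }\omega\},$$
where unlisted values of $c$ are $0$. Flipping a component of $(V,\omega)$ does not change whether an edge of $\omega$ is satisfied, so Prop. 6.1 applies.

First suppose that all edges of the bond have the same strength $w$, and let $q=e^{-2w}$. In a triangle, the number of unsatisfied edges has the parity of the number of negative edges.

- *Single edge.* The edge is frozen with probability $1-e^{-w}$ if it is satisfied, and never otherwise. Then $c(\emptyset)=e^{-w}$ and $c(b)=1-e^{-w}$.

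- *Triangle with an even number of negative edges.* Here $U_b\in\{0,2w\}$. If $U_b=0$, the whole triangle is frozen with probability $1-q$. In all other cases nothing is frozen. Then $c(\emptyset)=q$ and $c(b)=1-q$.

- *Triangle with an odd number of negative edges.* Here $U_b\in\{w,3w\}$, and $U_b=w$ as soon as one edge is satisfied. If $U_b=w$, then with probability $1-q$ one of the two satisfied edges, chosen uniformly, is frozen. In all other cases nothing is frozen. Then $c(\emptyset)=e^{-3w}$, and $c(\{e\})=\frac12e^{-w}(1-q)$ for each side $e$.

A triangle with strengths $w_1\le w_2\le w_3$ is treated in [1] as a superposition. One part is a triangle of common strength $w_1$, and the other consists of two sides with strengths $w'=w_2-w_1$ and $w''=w_3-w_1$. In the even case, these two sides are independent single-edge bonds.

In the odd case, they follow [1, Table 6.2]. The quantity whose sign selects the rule there is
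$$1+e^{-w'-w''}-e^{-w'}-e^{-w''}=(1-e^{-w'})(1-e^{-w''})\ge0 ,$$
so only the upper table occurs. Its entries are those of two independent single-edge bonds, because freezing two sides creates the same clusters as freezing all three. The three cases above therefore cover the anisotropic triangles as well.

## References

[1] *A higher-order Monte Carlo cluster dynamics for community detection in spatially embedded graphs*, manuscript.

[2] A. Sankararaman and F. Baccelli, *Community detection on Euclidean random graphs*, Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA), 2018, pp. 2181–2200. Extended version with E. Abbe, arXiv:1706.09942.

[3] R. H. Swendsen and J.-S. Wang, *Nonuniversal critical dynamics in Monte Carlo simulations*, Phys. Rev. Lett., 58 (1987), pp. 86–88.

[4] E. Abbe and E. Boix, *An information-percolation bound for spin synchronization on general graphs*, 2018, arXiv:1806.03227.

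[5] Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, 2018, arXiv:1806.04195.

[6] A. Gandolfi, C. Newman, and D. Stein, *Signed FK percolation in Ising spin glasses*, 2026, arXiv:2610.24629.

[7] W.-K. Chen, D. Gamarnik, D. Panchenko, and M. Rahman, *Suboptimality of local algorithms for a class of max-cut problems*, Ann. Probab., 47 (2019), pp. 1587–1618.

[8] D. Gamarnik, *The overlap gap property: a topological barrier to optimizing over random structures*, Proc. Natl. Acad. Sci. USA, 118 (2021), arXiv:2109.14409.

[9] X. He, T. Juškevičius, B. Narayanan, and S. Spiro, *The reverse Littlewood–Offord problem of Erdős*, 2024, arXiv:2408.11034.

[10] R. G. Edwards and A. D. Sokal, *Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm*, Phys. Rev. D, 38 (1988), pp. 2009–2012.
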